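# Hierarchical Fog-Cloud Computation Offloading: A Short Proof of the Potential Game Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shah-Mansouri and Wong modeled fog-cloud offloading by Internet of Things (IoT) users as a game and proved that it is a weighted potential game. Their potential is the average of two sums of user payoffs, one with congestion and one without. In this paper, we give a shorter proof of that theorem, with the same potential and weights and no added hypothesis. When a user withdraws its task, the two sums fall by $u-D$ and $u+D$, where $u$ is its normalized payoff and $D$ is its delay due to congestion. Their average therefore falls by $u$. We deduce that a pure Nash equilibrium exists. We also reprove the price of anarchy bound, with its load parameter read as the largest number of users that can reach one fog node. Finally, for $N$ users with bounded parameters and $0<\epsilon\le1$, we show that sequential $\epsilon$-better responses reach an $\epsilon$-Nash equilibrium in $O(N/\epsilon)$ moves, provided that all initial payoffs are nonnegative or that each user's first move gives it a nonnegative payoff. Without such a condition, no bound of this order holds uniformly in the number of fog nodes.**

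***Index Terms*—Computation offloading, fog computing, potential games, processor sharing.**

## I. Introduction

### A. Background and Related Work

An IoT user can run a task on its own device, in the remote cloud, or at a nearby fog node. Fog nodes have limited capacity, so users who choose the same node slow each other down. This competition is studied in [1], where each user maximizes its quality of experience (QoE). The main theorem [1, Theorem 1] gives a weighted potential for the game, in the sense of [2]. Both the existence of a pure Nash equilibrium (NE) and the convergence results of [1] rest on it.

Closely related results were known earlier. Equal processor sharing on unrelated machines is shown to give an exact potential game in [3, Lemma 2], and the potential there is already an average of congested and uncongested costs. A proportional version is treated in [4], which explains that the sharing rule charges each job for the delay it causes. Games with symmetric pairwise interactions are shown to have a potential in [5]; see also [6, Theorem 8]. Specializing that argument gives the shortest earlier route to the theorem that we know.

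Removing a player to verify a potential is also an established idea. It underlies marginal contribution payoffs [6, Section III-C], and it appears for processor sharing in the proof of [3, Theorem 3]. It is used in [7, Lemma L1] for an offloading game with a different cost.

### B. Motivation and Contributions

The proofs in [1] and [3] expand the change of the potential over the tasks at the servers involved. The route through [5] builds a second function, which must then be identified with the stated potential. We avoid both steps by combining the removal idea with the symmetry of delays. Neither ingredient is new. Our contributions are as follows:

- *Short proof*: We prove [1, Theorem 1] in full from the definition of its potential. The proof uses one auxiliary number and no outside result.
- *Equilibrium efficiency*: We reprove [1, Theorem 2], with $N_s$ the largest number of users that can reach one fog node. We show that the bound fails if $N_s$ is read as the largest load in an equilibrium or optimum.
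- *Convergence time*: The count in [1, Theorem 3] implicitly assumes a nonnegative initial potential. We recover the count under that assumption and show that it can fail otherwise. We also obtain it from every initial profile, with $N$ additional moves, when each user's first move gives it nonnegative QoE.

Section II recalls the model. Section III proves the main theorem and bounds the price of anarchy (PoA). Section IV treats approximate equilibria. Section V compares the proofs and gives two examples, and Section VI concludes.

## II. System Model

The model is that of [1].

### A. Hierarchical Computing Structure

The servers are indexed by $\mathcal S=\{0,1,\ldots,S\}$. Server $0$ is the cloud, which gives every task its own processor of speed $f_0>0$. Each fog node $s\ge1$ divides its speed $f_s>0$ equally among its unfinished tasks.

### B. IoT Users and Computation Task Models

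User $n\in\mathcal N=\{1,\ldots,N\}$ has a task of $z_n>0$ bits that needs $\ell_n=z_n\gamma_n>0$ cycles. The constant $b_{n,s}\in\{0,1\}$ indicates whether the user can reach server $s$.

A strategy $\mathbf a_n=(a_{n,0},\ldots,a_{n,S})$ is either $\mathbf 0$, meaning local computing, or the unit vector of a reachable server. These strategies form the finite set $\mathcal A_n$. A profile is written $\mathbf A=(\mathbf a_n,\mathbf A_{-n})$. To *withdraw* user $n$ is to replace $\mathbf a_n$ by $\mathbf 0$.

User $n$ weights energy by $\lambda_n^{\rm E}\in[0,1]$ and time by $\lambda_n^{\rm T}\in(0,1]$.

*Case 1. Local Computing:* With device speed $f_n^{\rm L}>0$ and energy constant $\alpha_n\ge0$, the cost $c_n(\mathbf A)$ equals

$$c_n^{\rm L}=(\lambda_n^{\rm E}\alpha_n+\lambda_n^{\rm T})\,\ell_n/f_n^{\rm L}. \tag{1}$$

*Case 2. Fog-Cloud Computing:* The computation time is $d^{\rm c}_{n,0}=\ell_n/f_0$ in the cloud. At fog node $s$ it is

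$$d^{\rm c}_{n,s}(\mathbf A_{-n})=\frac{\ell_n}{f_s}+\sum_{m\ne n}a_{m,s}\frac{\min\{\ell_n,\ell_m\}}{f_s}. \tag{2}$$

This is [1, eq. (2)] with the leading factor multiplied through. The cost of using server $s$ is

$$c_n(\mathbf A)=\lambda_n^{\rm E}\frac{\beta_{n,s}z_n}{r_{n,s}}+\lambda_n^{\rm T}\left(\frac{z_n}{r_{n,s}}+d^{\rm rt}_{n,s}+d^{\rm c}_{n,s}(\mathbf A_{-n})\right). \tag{3}$$

Here the rate $r_{n,s}>0$, the energy coefficient $\beta_{n,s}\ge0$, and the roundtrip delay $d^{\rm rt}_{n,s}\ge0$ are constants.

In both cases, the QoE is $q_n(\mathbf A)=c_n^{\rm L}-c_n(\mathbf A)$. In particular, it is zero for a user who computes locally.

## III. Computation Offloading Game

### A. Game Formulation

Let $\mathcal G$ be the game with strategy sets $\mathcal A_n$ and payoffs $q_n$. A *move* is a change of strategy by one user.

**Definition 1 (Nash Equilibrium).** *A profile is an NE if no move raises the QoE of the user who makes it.*

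**Definition 2 (Weighted Potential [2]).** *Given positive weights $\mathbf w=(w_n)_{n\in\mathcal N}$, a function $P$ is a $\mathbf w$-potential if, for all $n$, $\mathbf a_n$, $\mathbf a_n'$, and $\mathbf A_{-n}$,*

$$q_n(\mathbf a_n,\mathbf A_{-n})-q_n(\mathbf a'_n,\mathbf A_{-n})=w_n\big(P(\mathbf a_n,\mathbf A_{-n})-P(\mathbf a'_n,\mathbf A_{-n})\big).$$

Write $u_n=q_n/\lambda_n^{\rm T}$. By (3), each unit of added delay lowers $u_n$ by exactly one. The two sums introduced in [1] are

$$Q(\mathbf A)=\sum_{n}u_n(\mathbf A),\qquad \bar Q(\mathbf A)=\sum_n u_n(\mathbf a_n,\mathbf 0),$$

where $(\mathbf a_n,\mathbf 0)$ is the profile in which all users other than $n$ are withdrawn.

**Theorem 1** ([1, Theorem 1])**.** *The function $P=(Q+\bar Q)/2$ is a $\mathbf w$-potential of $\mathcal G$ for $\mathbf w=(\lambda_n^{\rm T})_{n\in\mathcal N}$. More precisely, for every $\mathbf A$ and $n$,*

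$$P(\mathbf A)=u_n(\mathbf A)+P(\mathbf 0,\mathbf A_{-n}). \tag{4}$$

*Proof.* Let $D$ be the delay that the other users add to the task of user $n$. It is the sum in (2) if $n$ is at a fog node, and zero otherwise. Since $\min\{\ell_n,\ell_m\}$ is symmetric, $D$ is also the total delay that $n$ adds to the other tasks.

Now withdraw user $n$. It loses $u_n(\mathbf A)$ and the others together gain $D$, so

$$Q\ \text{ falls by }\ u_n(\mathbf A)-D.$$

In $\bar Q$, the term $u_n(\mathbf a_n,\mathbf 0)$ becomes zero and no other term changes, so

$$\bar Q\ \text{ falls by }\ u_n(\mathbf A)+D.$$

Averaging gives (4). The last term of (4) does not depend on $\mathbf a_n$, so $P$ satisfies Definition 2. ∎

**Corollary 1.** *Every sequence of strictly improving moves is finite, and $\mathcal G$ has a pure NE.*

*Proof.* Each such move increases $P$, and there are finitely many profiles. A sequence that cannot be extended ends at an NE. ∎

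### B. Price of Anarchy (PoA)

The PoA is the largest value of the social cost $\sum_n c_n$ at an NE, divided by its minimum over all profiles. Define

$$N_s=\max\Big\{1,\ \max_{1\le j\le S}\sum_n b_{n,j}\Big\},\qquad \mu_n=\min_{\mathbf a_n\in\mathcal A_n}c_n(\mathbf a_n,\mathbf 0)>0.$$

Thus no feasible profile places more than $N_s$ users at one fog node.

**Theorem 2** (cf. [1, Theorem 2])**.** *With $N_s$ as above, the PoA of $\mathcal G$ is at most*

$$\min\Big\{N_s,\ \frac{\sum_n c_n^{\rm L}}{\sum_n\mu_n}\Big\}.$$

*Proof.* Every profile has $c_n\ge\mu_n$. At an NE, user $n$ could compute locally, so $c_n\le c_n^{\rm L}$. It could also play a strategy attaining $\mu_n$. The only part of its cost that depends on the others is (2), which is at most $N_s\ell_n/f_s$. Hence $c_n\le N_s\mu_n$. Summing these bounds over $n$ gives the claim. ∎

The same proof works with $N_s$ replaced by one plus the largest fog load at any NE.

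## IV. Near-Optimal Resource Allocation Mechanism

Fix $\epsilon>0$.

**Definition 3 ($\epsilon$-Nash Equilibrium).** *A move is an $\epsilon$-better response if it raises the mover's QoE by more than $\epsilon$. A profile that admits no such move is an $\epsilon$-Nash equilibrium.*

The mechanism of [1, Algorithm 2] starts from a profile $\mathbf A^{(0)}$ and performs $\epsilon$-better responses until none remains. As in the analysis of [1], users move one at a time, in any order. Set

$$\Lambda=\max_n\lambda_n^{\rm T},\qquad U=\sum_n c_n^{\rm L}/\lambda_n^{\rm T}.$$

**Theorem 3.** *The mechanism stops at an $\epsilon$-Nash equilibrium, and the following bounds hold.*

*(a) It makes at most $\Lambda\big(U-P(\mathbf A^{(0)})\big)/\epsilon$ moves. This is at most $\Lambda U/\epsilon$ when $P(\mathbf A^{(0)})\ge0$, which holds if all initial QoEs are nonnegative.*

*(b) From any $\mathbf A^{(0)}$, it makes at most $N+\Lambda U/\epsilon$ moves if each user has nonnegative QoE immediately after its first move.*

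*If the ratios $c_n^{\rm L}/\lambda_n^{\rm T}$ are bounded by a constant and $\epsilon\le1$, both $\Lambda U/\epsilon$ and $N+\Lambda U/\epsilon$ are $O(N/\epsilon)$.*

*Proof.* By Theorem 1, every move raises $P$ by more than $\epsilon/\Lambda$. Costs are nonnegative, so $u_n\le c_n^{\rm L}/\lambda_n^{\rm T}$ at every profile, and hence $P\le U$. This proves termination and the count in (a). If all QoEs are nonnegative, then $\bar Q\ge Q\ge0$, so $P\ge0$.

For (b), let $\mathbf A$ be the current profile. Obtain $\mathbf B$ from $\mathbf A$ by withdrawing every user that has already moved, and put

$$W=P(\mathbf A)-P(\mathbf B).$$

Initially $W=0$. Restoring the withdrawn users one at a time and applying (4) at each step shows that $W\le U$ throughout.

A move by a user that has moved before leaves $\mathbf B$ unchanged, so it raises $W$ by more than $\epsilon/\Lambda$.

Now let user $n$ make its first move, from $\mathbf A$ to $\mathbf A'$. This withdraws $n$ from $\mathbf B$. By (4), $W$ changes by

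$$u_n(\mathbf A')+\big(u_n(\mathbf B)-u_n(\mathbf A)\big).$$

The first term is nonnegative by hypothesis. The second is nonnegative by (2), since $\mathbf B$ differs from $\mathbf A$ only by withdrawals of other users. Thus the at most $N$ first moves never lower $W$, and there are at most $\Lambda U/\epsilon$ other moves.

The last assertion follows from $\Lambda\le1$ and $U=O(N)$. ∎

The count $\Lambda U/\epsilon$ is the one given in the proof of [1, Theorem 3]. Part (a) yields it, for example, when all users start locally. The hypothesis of (b) holds whenever first moves are best responses, because local computing always offers QoE zero.

## V. Evaluation

We compare the proof of Theorem 1 with earlier proofs, and then test the hypotheses of Theorems 2 and 3.

### A. Comparison with Existing Proofs

The proof in [1] compares two arbitrary strategies. It carries the energy, transmission, and roundtrip terms through the calculation, along with two double sums over users and servers. The proof of [3, Lemma 2] follows the jobs on two machines and splits each sum according to job size. The removal argument in [3, Theorem 3], written for coalitions, sorts the jobs and partitions their indices.

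The route through [5] is shorter than these. After noting the symmetry of delays, it takes three steps:

1. Define a new function as a sum over users minus a sum over unordered pairs of users.
2. Show that it is a potential by collecting the terms that involve one user.
3. Identify it with $(Q+\bar Q)/2$ by double counting.

Our proof uses the same symmetry and replaces these steps by the cancellation of $-D$ against $+D$. It needs no second function and no sum over pairs. The saving over this already short route is modest, while the saving over [1] and [3] is their entire expansion.

### B. Price of Anarchy

In [1], $N_s$ is described as the largest number of users allocated to a fog node, without specifying the allocation. The following instance shows that it cannot mean the largest load in an equilibrium or optimum.

Take two users and two fog nodes, with no cloud access. Let $\lambda_n^{\rm E}=0$, $\lambda_n^{\rm T}=\ell_n=f_s=1$, and $c_n^{\rm L}=5$. Let the dispatch time $z_n/r_{n,s}+d_{n,s}^{\rm rt}$ be $1$ for $s=n$ and $2$ otherwise.

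User $n$ then pays $2$ at node $n$ and $3$ at the other node, plus $1$ if the node is shared. No NE uses local computing. No NE has a shared node either, since one user would pay $4$ and could instead pay $2$. The two remaining profiles are both equilibria, with social costs $4$ and $6$. Every equilibrium and the optimum thus have maximum load $1$, but the PoA is $3/2$.

### C. Convergence Time

Slow improvement sequences are a known phenomenon in load balancing [8]. Here is one in $\mathcal G$.

Take $k$ fog nodes and $N=k^2$ users, each able to reach every node. Let $\lambda_n^{\rm E}=0$ and $\lambda_n^{\rm T}=\ell_n=f_s=c_n^{\rm L}=1$, and let all dispatch times be $1$. A user sharing a fog node with $j$ others has QoE $-1-j$.

Place $k-s$ users at node $s$ for $s=1,\ldots,k$, and leave them there during the following moves. Place the remaining $k(k+1)/2$ users at node $1$. One after another, each of these users follows the path

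$$1\to2\to\cdots\to k\to\text{local}.$$

Every move gains at least $1$. For $\epsilon=1/2$, this gives

$$k^2(k+1)/2>N^{3/2}/2$$

$\epsilon$-better responses, whereas $\Lambda U/\epsilon=2N$. The count of [1] therefore fails for $k\ge4$. Moreover, with unrestricted initial profiles and better responses, no $O(N/\epsilon)$ bound holds uniformly in $S$.

## VI. Conclusion

In this paper, we proved the weighted potential theorem of [1] by withdrawing one user and observing that its congestion delay cancels between the two halves of the potential. The resulting identity gives the existence of a pure NE and the convergence bounds of Theorem 3. We also made explicit the conditions under which the efficiency and convergence bounds of [1] are established.

The slow sequence in Section V-C uses a growing number of fog nodes. We have not determined whether unrestricted $\epsilon$-better responses stop within $O(N/\epsilon)$ moves when the constant may depend on $S$, and we leave this for future work.
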